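\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{\bf On Linearizing a Monotone $k$-Submodular Function\\ for All Knapsack Budgets at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether monotone $k$-submodular maximization under a knapsack constraint can be turned into an ordinary knapsack problem before the budget is known. Each item must receive one index and one profit, and the profits must never overstate the value of a set. We give a deterministic algorithm with $O(n^2k)$ queries whose choice keeps $\frac14$ of the optimum for every budget simultaneously. The constant $\frac14$ is best possible for every $k$, even with unlimited computation. If $m$ such choices may be prepared, the optimal ratio over all $k$ is $1-(1+o(1))\frac{\ln m}{m}$, and this remains true when only the indices have to be fixed.
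\end{abstract}

\section{Introduction}

A $k$-submodular function \cite{HK} evaluates a selection of items in which each selected item carries one of $k$ indices, such as the type of a sensor or the topic of an advertisement \cite{OY}. Tang, Wang and Chan \cite{TWC} initiated the study of its maximization under a knapsack constraint.

Let $V$ be a set of $n$ items and let $[k]=\{1,\ldots,k\}$. As in \cite{TWC}, a \emph{solution} is a set $S\subseteq V\times[k]$ in which no item appears twice. We write $\mathscr S$ for the family of solutions and $U(S)$ for the set of items in $S$. For $f:\mathscr S\to\mathbb R$ and $a\notin U(S)$, put $\Delta_{a,i}(S)=f(S\cup\{(a,i)\})-f(S)$. By \cite{WZ}, $f$ is monotone and $k$-submodular exactly when
$$\Delta_{a,i}(S)\ge\Delta_{a,i}(S')\ge0\qquad\text{for all } S\subseteq S'\in\mathscr S,\ a\notin U(S'),\ i\in[k].$$
The first inequality is called \emph{orthant submodularity}. Each item has a nonnegative integer cost $c_a$, and for a budget $B\ge0$ the problem is to attain
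\begin{equation}\label{pro}
\OPT(B)=\max\Big\{f(S):S\in\mathscr S,\ \sum_{a\in U(S)}c_a\le B\Big\}.
\end{equation}

The algorithm of \cite{TWC} gives an index to each item it takes, and its analysis adds up the marginal gains as if they were profits in an ordinary knapsack. Both the indices and the gains change with $B$. Its authors identify the main obstacle as the fact that one item may have different indices in two solutions. This suggests a question.
\begin{quote}
\emph{Can the index and the profit of every item be decided once, without knowing the budget?}
\end{quote}
For example, the sensor type for each site may have to be fixed in a plan, while the funding that determines which sites are built comes later.

Formally, an \emph{assignment} is a map $\sigma:V\to[k]$, and for $A\subseteq V$ we write $A_\sigma=\{(a,\sigma(a)):a\in A\}$. A \emph{linearization} of $f$ is an assignment $\sigma$ together with profits $\gamma_a\ge0$ such that
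\begin{equation}\label{eq:lin}
\gamma(A):=\sum_{a\in A}\gamma_a\le f(A_\sigma)\qquad\text{for all }A\subseteq V.
\end{equation}
It has \emph{ratio} $\rho$ if, for every $B\ge0$, some set $A$ of cost at most $B$ has $\gamma(A)\ge\rho\cdot\OPT(B)$. Such a linearization replaces (\ref{pro}), for all budgets, by one ordinary knapsack instance that needs no further access to $f$. Similarly, an assignment alone has ratio $\rho$ if, for every $B$, some set $A$ of cost at most $B$ has $f(A_\sigma)\ge\rho\cdot\OPT(B)$. The costs are known throughout.

The density greedy rule does not give any positive ratio, even for its assignment. Take a weighted coverage function with elements $x,y,z$ of weights $1,\epsilon,2$. Item $a$ costs $1$ and covers $x$ with index 1, or $y$ with index 2. Item $b$ costs $2$ and covers $x$ and $z$ with either index. The rule takes $b$ first and then gives $a$ index 2, which keeps only an $\epsilon$ fraction of $\OPT(1)$.

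In this note we prove the following.
\begin{itemize}
\item A linearization with ratio $\frac14$ can be found deterministically with $O(n^2k)$ queries (Theorem \ref{thm:main}). For every $k$, no larger constant is possible (Theorem \ref{thm:quarter}).
\item For $k\ge2$, no constant above $\frac12$ is possible even for an assignment alone (Theorem \ref{thm:half}).
\item With $m$ linearizations, or with $m$ assignments, the best ratio that holds for all $k$ is $1-(1+o(1))\frac{\ln m}m$ (Theorems \ref{thm:many} and \ref{thm:manylower}). In polynomial time, $O(\frac1\epsilon\log\frac1\epsilon)$ linearizations achieve $\frac12-\epsilon$.
\end{itemize}

\medskip\noindent\textbf{Related works.} We know of no earlier guarantee for linearizations or assignments under general costs. The closest results are the following.

\noindent\emph{Known budget.} For $k=1$, Sviridenko \cite{Svi} obtains $1-\frac1e$. For general $k$, the ratio $\frac12-\frac1{2e}$ of \cite{TWC} (see also the corrigendum there) was raised to $\frac12-\frac1{2e^2}$ by Xiao \emph{et al.} \cite{XLZL}, to $\frac12-\epsilon$ by Zhou \emph{et al.} \cite{ZHW}, and to $\frac12$ by Wang \cite{Wang}, whose algorithm is deterministic. With polynomially many queries, $\frac12$ is optimal as $k\to\infty$ \cite{ITY}, and $\frac k{2k-1}$ cannot be exceeded for any fixed $k\ge2$ \cite{Chen}. These knapsack algorithms all use $B$ when choosing indices. For unit costs, the greedy algorithm of Ohsaka and Yoshida \cite{OY} does not, and it gives a linearization with ratio $\frac12$.

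\noindent\emph{Unknown budget.} Disser \emph{et al.} \cite{DKMS} study additive objectives with an unknown capacity. Kawase \emph{et al.} \cite{KSF} and Klimm and Knaack \cite{KK} study submodular ones. These papers commit to a policy for trying items, and they involve neither indices nor a common linear lower bound.

\noindent\emph{Techniques.} The factor 2 in our selection rule is modeled on the exchange tests of streaming submodular maximization \cite{CK,CGQ}. The proof of Theorem \ref{thm:quarter} uses the standard lower bound argument for online bidding \cite{CKNY}. The round-robin scheme in Theorem \ref{thm:many} follows the scheduling of contract algorithms \cite{BPZF}.

\section{Preliminaries}

From now on $f$ is monotone and $k$-submodular, with $f(\varnothing)=0$. We write $c(A)$ for the cost of a set of items, and $c(S)=c(U(S))$ for a solution. Orthant submodularity implies that $f(S\cup S')\le f(S)+f(S')$ whenever $S\cup S'\in\mathscr S$. It also implies the following.

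\begin{lemma}[{\cite[Lemma 2.1]{TWC}}]\label{lem:sum}
If $S\subseteq S'\in\mathscr S$, then $f(S')\le f(S)+\sum_{(a,i)\in S'\setminus S}\Delta_{a,i}(S)$.
\end{lemma}

Consider a sequence of pairs $(a_1,i_1),\ldots,(a_q,i_q)$ with distinct items, and let $P^t$ be the set of its first $t$ pairs. Define
$$\sigma(a_t)=i_t,\qquad \gamma_{a_t}=\Delta_{a_t,i_t}(P^{t-1}).$$
Items outside the sequence get an arbitrary index and profit $0$. For $k=1$ this is the classical construction of Edmonds \cite{Edm}.

\begin{lemma}\label{lem:lin}
The pair $(\sigma,\gamma)$ is a linearization, and $\gamma(U(P^t))=f(P^t)$ for all $t$.
\end{lemma}
\begin{proof}
Insert the pairs of $A_\sigma$ in the order of the sequence, with items outside the sequence last. The pair $(a_t,i_t)$ is added to a subset of $P^{t-1}$, so it gains at least $\gamma_{a_t}$. All other gains are nonnegative. This proves (\ref{eq:lin}). The equality is a telescoping sum.
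\end{proof}

For $a\notin U(P^t)$, let $\delta_t(a)=\max_{i\in[k]}\Delta_{a,i}(P^t)$. We call the sequence \emph{greedy} if $q=n$ and $\gamma_{a_t}=\delta_{t-1}(a_t)$ for every $t$. Such a sequence is a run of the unconstrained Greedy of \cite{WZ} in some order of the items. For a greedy sequence, define
$$w_t(a)=\begin{cases}\gamma_a&\text{if }a\in U(P^t),\\ \delta_t(a)&\text{otherwise,}\end{cases}\qquad\qquad w_t(A)=\sum_{a\in A}w_t(a).$$
The next lemma records what the exchange argument of \cite{WZ} gives when it is stopped at time $t$.

\begin{lemma}\label{lem:hybrid}
For a greedy sequence, $w_t(a)$ is nonincreasing in $t$. Moreover, every $T\in\mathscr S$ satisfies
$$f(T)\le f(P^t)+w_t(U(T))\qquad\text{for } t=0,\ldots,n.$$
\end{lemma}
\begin{proof}
By orthant submodularity, $\delta_t(a)$ is nonincreasing until $a$ is selected. After that, $w_t(a)$ keeps the last of these values.

Let $T^s=P^s\cup\{(a,i)\in T:a\notin U(P^s)\}$, so that $T^0=T$. If $a_s\notin U(T)$, then $T^{s-1}\subseteq T^s$ and $f(T^{s-1})\le f(T^s)$. If $(a_s,i)\in T$, let $Z=T^{s-1}\setminus\{(a_s,i)\}$. Then $P^{s-1}\subseteq Z\subseteq T^s$, and so
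$$f(T^{s-1})=f(Z)+\Delta_{a_s,i}(Z)\le f(T^s)+\delta_{s-1}(a_s)=f(T^s)+\gamma_{a_s}.$$
Summing over $s\le t$ gives $f(T)\le f(T^t)+\gamma(U(T)\cap U(P^t))$. Lemma \ref{lem:sum} gives $f(T^t)\le f(P^t)+\sum_{a\in U(T)\setminus U(P^t)}\delta_t(a)$. The two inequalities together prove the claim.
\end{proof}

\section{One linearization}

By Lemmas \ref{lem:lin} and \ref{lem:hybrid}, it remains to choose the order of the items. Along with the greedy sequence, Algorithm \ref{alg} builds candidate solutions $S^0,\ldots,S^n$ with profits $F_t=\gamma(U(S^t))$. Each candidate is an earlier candidate plus the newly selected item, so the candidates form a tree. Extending an old candidate $S^j$ instead of the latest one $S^t$ gives up the profit $F_t-F_j$. We allow this only when the new item brings at least twice that amount, and among the allowed extensions we take the cheapest.

Line 4 is well defined, because $(a,t)$ is admissible for every remaining item $a$. Each of the $n$ rounds makes $O(nk)$ queries and examines $O(n^2)$ pairs.

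\begin{algorithm}[ht]
\caption{\bf Greedy for all budgets}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Items $V$, costs $c$, monotone $k$-submodular function $f$
\ENSURE A linearization $(\sigma,\gamma)$ and solutions $S^0,\ldots,S^n$
\STATE $P^0\leftarrow\varnothing$, $S^0\leftarrow\varnothing$, $F_0\leftarrow0$
\FOR{$t=0$ to $n-1$}
\STATE Call a pair $(a,j)$ with $a\notin U(P^t)$ and $0\le j\le t$ \emph{admissible} if $\delta_t(a)\ge2(F_t-F_j)$
\STATE Choose an admissible pair $(a,j)$ that minimizes $c(S^j)+c_a$
\STATE Choose $\sigma(a)\in\arg\max_{i\in[k]}\Delta_{a,i}(P^t)$, and set $\gamma_a\leftarrow\delta_t(a)$
\STATE $P^{t+1}\leftarrow P^t\cup\{(a,\sigma(a))\}$
\STATE $S^{t+1}\leftarrow S^j\cup\{(a,\sigma(a))\}$, $F_{t+1}\leftarrow F_j+\gamma_a$
\ENDFOR
\RETURN $(\sigma,\gamma)$ and $S^0,\ldots,S^n$
\end{algorithmic}
\end{algorithm}

Set $c(S^{n+1})=\infty$. For $x\ge0$, let $\tau(x)$ be the smallest $t\ge0$ with $c(S^{t+1})>x$. By minimality and $c(S^0)=0$,
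\begin{equation}\label{eq:tau}
c(S^{\tau(x)})\le x<c(S^{\tau(x)+1}).
\end{equation}

\begin{theorem}\label{thm:main}
Algorithm \ref{alg} evaluates $f$ $O(n^2k)$ times and returns a linearization with ratio $\frac14$. Specifically, for every $B\ge0$, the solution $S^t$ with $t=\tau(B)$ costs at most $B$ and satisfies
$$f(S^t)\ge F_t\ge\tfrac14\OPT(B).$$
\end{theorem}
\begin{proof}
The selected pairs form a greedy sequence, so $(\sigma,\gamma)$ is a linearization by Lemma \ref{lem:lin}. Each $S^t$ uses the indices of $\sigma$, and hence $f(S^t)\ge F_t$. We show that each of the two terms in Lemma \ref{lem:hybrid} is at most $2F_t$.

Suppose that $(a,j)$ is chosen in round $t$. Admissibility gives
$$F_{t+1}-F_t=\gamma_a-(F_t-F_j)\ge\tfrac12\gamma_a=\tfrac12\big(f(P^{t+1})-f(P^t)\big).$$
Summing over the rounds, we obtain
\begin{equation}\label{eq:first}
f(P^t)\le2F_t\qquad\text{for }t=0,\ldots,n.
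\end{equation}

Next we claim that, for all $t\in\{0,\ldots,n\}$ and $A\subseteq V$,
\begin{equation}\label{eq:second}
c(A)<c(S^{t+1})\quad\Longrightarrow\quad w_t(A)\le2F_t.
\end{equation}
We use induction on $|A|$, for all $t$ simultaneously. If $A\subseteq U(P^t)$, then $w_t(A)=\gamma(A)\le f(P^t)\le2F_t$ by Lemma \ref{lem:lin} and (\ref{eq:first}). This covers the cases $A=\varnothing$ and $t=n$.

Otherwise take $a\in A\setminus U(P^t)$, and put $A'=A\setminus\{a\}$ and $j=\tau(c(A'))$. Since $c(A')<c(S^{t+1})$, we have $j\le t$. By (\ref{eq:tau}), the induction hypothesis applies to $j$ and $A'$. As $w$ is nonincreasing in time,
$$w_t(A')\le w_j(A')\le2F_j.$$
Again by (\ref{eq:tau}),
$$c(S^j)+c_a\le c(A')+c_a=c(A)<c(S^{t+1}).$$
Thus $(a,j)$ is strictly cheaper than the pair chosen in round $t$, so it was not admissible in that round. This means $\delta_t(a)<2(F_t-F_j)$. Therefore
$$w_t(A)=w_t(A')+\delta_t(a)\le2F_j+2(F_t-F_j)=2F_t,$$
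which proves (\ref{eq:second}).

Finally, fix $B$, let $t=\tau(B)$, and let $T$ be optimal for $B$. By (\ref{eq:tau}), $c(S^t)\le B$ and $c(T)<c(S^{t+1})$. Lemma \ref{lem:hybrid}, (\ref{eq:first}) and (\ref{eq:second}) now give
$$\OPT(B)=f(T)\le f(P^t)+w_t(U(T))\le4F_t.\qedhere$$
\end{proof}

The next theorem shows that the constant cannot be improved. Its instance ignores the indices, so having $k$ of them causes no additional loss in the worst case.

\begin{theorem}\label{thm:quarter}
For every $k\ge1$ and $\rho>\frac14$, there is an instance that has no linearization with ratio $\rho$.
\end{theorem}
\begin{proof}
Fix $\epsilon>0$ with $\beta:=\rho/(1+\epsilon)>\frac14$, and put $v_j=(1+\epsilon)^j$. For large $N$, let $V=[N]$, $c_j=N+j$, and $f(S)=\max_{j\in U(S)}v_j$ for $S\ne\varnothing$. This function is monotone and orthant submodular. With budget $c_j$, the nonempty feasible sets are the singletons $\{l\}$ with $l\le j$. A linearization with ratio $\rho$ would therefore satisfy
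\begin{equation}\label{eq:bid}
\gamma_1+\cdots+\gamma_j\le v_j\qquad\text{and}\qquad\max_{l\le j}\gamma_l\ge\rho v_j\qquad\text{for all }j\in[N].
\end{equation}

Let $1=j_1<\cdots<j_s$ be the items whose profit exceeds all earlier profits, and set $j_{s+1}=N+1$. Write $x_t=\gamma_{j_t}>0$ and $G_t=x_1+\cdots+x_t$, with $G_0=0$. Applying (\ref{eq:bid}) at $j_t$ and at $j_{t+1}-1$ gives
$$v_{j_t}\ge G_t\ge x_t\ge\beta v_{j_{t+1}}\qquad\text{for }t\in[s].$$
In particular $v_{j_{t+1}}\le4v_{j_t}$. Hence $(1+\epsilon)^N\le4^s$, and $s\to\infty$ as $N\to\infty$.

For $0\le t<s$, let $z_t=G_t/G_{t+1}\in[0,1)$. For $1\le t<s$ we have $x_t\ge\beta G_{t+1}$, which reads $z_t(1-z_{t-1})\ge\beta$. Thus $z_1\ge\beta$. Since $z(1-z)\le\frac14$ for all $z$, we also get $z_t\ge4\beta z_{t-1}$. It follows that $1>z_{s-1}\ge\beta(4\beta)^{s-2}$, which is false for large $s$.
\end{proof}

For $k=1$ there is only one assignment, and it has ratio 1. As soon as $k\ge2$, fixing the indices can by itself lose half of the optimum.

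\begin{theorem}\label{thm:half}
For every $k\ge2$ and $\rho>\frac12$, there is an instance that has no assignment with ratio $\rho$.
\end{theorem}
\begin{proof}
Take items $a_1,\ldots,a_N$ with $c_{a_j}=2^j$, and an item $b$ of cost $2^{N+1}$. The pair $(a_j,1)$ covers the set $[2^j]$. For $i\ne1$, the pair $(a_j,i)$ covers $2^{j-1}$ elements that no other item covers. Item $b$ covers $[2^N]$ with any index. Let $f$ count the covered elements.

Suppose that $\sigma(a_j)\ne1$ for some $j$, and take the smallest such $j$. With budget $2^j$, a feasible set is either $\{a_j\}$ or a subset of $\{a_1,\ldots,a_{j-1}\}$. Under $\sigma$ its value is at most $2^{j-1}$, whereas $\OPT(2^j)\ge2^j$.

Otherwise $\sigma(a_j)=1$ for all $j$, and every set has value at most $2^N$ under $\sigma$. With budget $c(V)$, taking $b$ and all pairs $(a_j,2)$ yields $2^{N+1}-1$. So every assignment has ratio at most $2^N/(2^{N+1}-1)$, which tends to $\frac12$.
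\end{proof}

\section{Several linearizations}

We now allow a list of $m$ linearizations, or of $m$ assignments, to be prepared in advance. The list has ratio $\rho$ if, for every budget, at least one of its members meets the requirement for that budget. To build such a list, we compute solutions of geometrically increasing values and distribute them cyclically among the $m$ members. Solutions that go to the same member then have very different values, so they interfere little.

\begin{theorem}\label{thm:many}
Let $\mathcal A$ be a deterministic $\alpha$-approximation algorithm for (\ref{pro}), and let $m\ge2$. With $\mathrm{poly}(n,k,m,\log(c(V)+2))$ calls to $\mathcal A$ and $f$, one can compute $m$ linearizations with ratio at least
$$\alpha\Big(1-\frac{1+\ln(1+2m/\alpha)}m\Big).$$
\end{theorem}
\begin{proof}
Let $r=(1+2m/\alpha)^{1/m}$ and $C=c(V)$. It suffices to consider integer budgets. Let $\varphi(B)$ be the value of the solution $\mathcal A(B)$, with $\varphi(-1)=0$.

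Start from $T_0=\varnothing$ and $B_0=0$. Given $T_t$, stop and set $s=t$ if $\varphi(C)\le rf(T_t)$. Otherwise, bisection on $\{-1,\ldots,C\}$ finds an integer $B_{t+1}$ with
$$\varphi(B_{t+1}-1)\le rf(T_t)<\varphi(B_{t+1}),$$
and we set $T_{t+1}=\mathcal A(B_{t+1})$. This search does not need $\varphi$ to be monotone. Each positive value of $f$ lies in $[y,ny]$, where $y$ is the value of one of the $nk$ single pairs. Hence $s\le nk(1+\log_rn)$, which bounds the number of calls.

Given a budget $B$, let $t$ be the largest index with $B_t\le B$. Either $t=s$ or $B\le B_{t+1}-1$, and in both cases
\begin{equation}\label{eq:level}
\OPT(B)\le rf(T_t)/\alpha.
\end{equation}
If $t=0$, then $\OPT(B)=0$ and there is nothing to prove.

For each residue class modulo $m$, form a sequence of pairs as follows. Go through the indices $u\ge1$ of the class in increasing order, and append the set $R_u$ of those pairs of $T_u$ whose items are not yet in the sequence. Lemma \ref{lem:lin} turns this sequence into a linearization.

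Consider the class of $t$. Let $I$ be the set of its indices $u$ with $1\le u<t$, and let $Q=\bigcup_{u\in I}R_u$. Since the values $f(T_u)$ grow by a factor of at least $r$,
$$M:=\sum_{u\in I}f(T_u)\le\frac{f(T_t)}{r^m-1}=\frac{\alpha}{2m}f(T_t).$$
Subadditivity gives $f(Q)\le M$. For $u\in I$, the pairs of $T_t$ whose items lie in $U(R_u)$ form a solution of cost at most $B_u$. Its value is at most $\OPT(B_u)\le f(T_u)/\alpha$. Subadditivity therefore also gives $f(R_t)\ge f(T_t)-M/\alpha$. Consequently
$$\gamma(U(R_t))=f(Q\cup R_t)-f(Q)\ge f(R_t)-f(Q)\ge f(T_t)-\frac{2M}\alpha\ge\Big(1-\frac1m\Big)f(T_t).$$
The set $U(R_t)$ costs at most $B_t\le B$. By (\ref{eq:level}), the ratio is at least $\frac\alpha r(1-\frac1m)\ge\alpha(1-\frac1m-\ln r)$.
\end{proof}

With the algorithm of Wang \cite{Wang}, for which $\alpha=\frac12$, we obtain ratio $\frac12-\epsilon$ in polynomial time from $O(\frac1\epsilon\log\frac1\epsilon)$ linearizations. With exhaustive search, for which $\alpha=1$, we see that a list with ratio $1-\frac{\ln m+O(1)}m$ always exists. The latter is asymptotically optimal, even for assignments alone.

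\begin{theorem}\label{thm:manylower}
Let $k=m+1$, and let $\rho\in(0,1)$ satisfy $\rho^m\ge3(1-\rho)$. There is an instance in which no list of $m$ assignments has ratio greater than $\rho$. In particular, the best ratio is at most $1-(1-o(1))\frac{\ln m}m$.
\end{theorem}
\begin{proof}
The items are $z$, of cost $0$, and $q_1,\ldots,q_k$, where $q_j$ costs $m+j$. For a solution $S$, let $J=\{j:q_j\in U(S)\}$. The indices of the items $q_j$ play no role. Define $g(S)$ by the following table.
\begin{center}
\begin{tabular}{l|cccc}
&$J=\varnothing$&$J=\{i\}$&$J=\{j\}$, $j\ne i$&$|J|\ge2$\\\hline
$z\notin U(S)$&0&2&2&3\\
$(z,i)\in S$&1&3&2&3
\end{tabular}
\end{center}
The marginal gain of $(z,i)$ is $1$ if $J\subseteq\{i\}$ and $0$ otherwise, so it is nonincreasing. The marginal gain of a new item $q_l$ lies in $\{1,2\}$ if $J=\varnothing$, lies in $\{0,1\}$ if $|J|=1$, and is $0$ if $|J|\ge2$. In each case it takes the largest listed value when $z$ is absent, so it is nonincreasing too. Hence $g$ is monotone and $k$-submodular, and so is
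$$f(S)=g(S)+\sum_{j\in J}(u_j-3),\qquad\text{where }u_j=3\rho^{-(j-1)}\ge3.$$

Given $m$ assignments, choose an index $j\in[k]$ that none of them gives to $z$, and take $B=m+j$. Taking $q_j$ together with $(z,j)$ shows that $\OPT(B)\ge u_j$. A feasible set contains at most one item $q_l$, and only with $l\le j$. Under any of the given assignments, its value is
\begin{itemize}
\item at most $u_l\le\rho u_j$, if it contains $q_l$ with $l<j$;
\item at most $u_j-1$, otherwise.
\end{itemize}
Since $u_j\le3\rho^{-m}\le\frac1{1-\rho}$, we also have $u_j-1\le\rho u_j$. This proves the first statement.

For fixed $\epsilon\in(0,1)$ and $\rho=1-(1-\epsilon)\frac{\ln m}m$, we have $\rho^m=(1+o(1))m^{\epsilon-1}$. This exceeds $3(1-\rho)$ for large $m$, which proves the second statement.
\end{proof}

\section{Discussions}

The two factors of 2 in Theorem \ref{thm:main} come from the same threshold. With a threshold $\lambda>1$ in Line 3, selected items have total profit at most $\frac\lambda{\lambda-1}F_t$, and an item that is passed over in favor of a more expensive extension gains less than $\lambda(F_t-F_j)$. The choice $\lambda=2$ balances the two bounds. In \cite{TWC}, a conflict of indices costs a separate factor of 2. Here it costs nothing extra, since Lemma \ref{lem:hybrid} charges a wrongly indexed item its own profit, and (\ref{eq:second}) already covers that charge.

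Knowledge of the costs is essential. Let $V=[N]^2$ and $k=2$, where an item covers its row with index 1 and its column with index 2. For any assignment we may assume by symmetry that at least half of the items have index 1, so some row contains at least $N/2$ of them. Give these items cost 0 and all others cost 1. With budget 0, the assignment keeps value 1 out of at least $N/2=\sqrt n/2$.

We have not determined the best ratio for a \emph{single assignment without profits}. For $k\ge2$, our results place it between $\frac14$ and $\frac12$. It equals $\frac12$ when the items can be ordered so that each costs at least as much as all earlier ones together. Indeed, run Greedy in that order, and let $a_{t+1}$ be the last item of a nonempty optimal solution $T$. Then $c(P^t)\le B$, and Lemma \ref{lem:hybrid} gives $f(T)\le\gamma(U(P^t))+\gamma(U(T))$, a sum of the profits of two feasible sets. The instance of Theorem \ref{thm:half} has costs of this kind. It remains open whether $\frac12$ is attainable for all costs, and what the best ratio of a randomized linearization is.

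\end{document}
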